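# Worst-Case Analysis of Sketch-Based Selective Sampling: Adaptivity Is Paid per Direction, Not per Query

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can measure its uncertainty cheaply with a random sketch, but its decisions then leak the sketch to the source of the data. The standard defense against $T$ adaptive norm queries uses a sketch with about $\sqrt T$ rows. We show that, for a hidden Gaussian sketch read through a randomized threshold rule, $T$ can be replaced by the *load* $r$ of the queries. This is the largest eigenvalue of the correlation matrix of the query directions that get a positive answer, and in dimension $d$ it can be as small as $T/d$. For bounded query vectors, $\widetilde O(\sqrt r/\varepsilon^2)$ rows give relative accuracy $\varepsilon$ above a chosen floor.

We give two applications. The first is a selective sampling Perceptron for adaptive sources with arbitrary labels and instances in the unit ball. For a known horizon and norm bound $U$, it stores $\widetilde O(dU^2/\varepsilon)$ numbers and, with high probability, queries $\widetilde O(dU^4/\varepsilon^2)$ labels. Its mistakes exceed the hinge loss of any fixed $u$ of norm at most $U$ by at most $\varepsilon$ times the square loss of $u/2$, plus $\widetilde O(U^2/\varepsilon)$. The second application answers $n$ bounded adaptive norm queries about a matrix, to constant relative accuracy above a floor, with $\widetilde O(n^{1/3})$ matrix-vector products instead of $\widetilde O(\sqrt n)$. It makes no assumption on the load, but needs access to the matrix between queries.

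**Keywords:** selective sampling, on-line learning, adaptive adversaries, sketching, linear-threshold classifiers

## 1. Introduction

In selective sampling, a learner predicts the label of every instance in a stream and chooses which labels to see. Cesa-Bianchi, Gentile and Zaniboni (2006) showed that a randomized query rule lets the Perceptron skip labels while keeping its mistake bound in expectation. Their algorithm stores one vector, the labels are arbitrary, and the source may react to past queries. Their main open problem was to bound the number of labels.

Later label bounds for linear classifiers measure how well the queried instances cover the current one (Strehl and Littman, 2008; Cesa-Bianchi et al., 2009; Dekel et al., 2012). These methods store a $d\times d$ matrix and assume a stochastic model for the labels. The label bounds of Sekhari et al. (2023) and Castro et al. (2023), for other classes, also need stochastic assumptions.

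A popular substitute for the matrix is a small committee of randomly perturbed learners (Osband et al., 2018; Ash et al., 2022). For linear learners, the disagreement of the committee is a Gaussian sketch of a norm. The difficulty is feedback: the committee decides what is queried, so later inputs depend on it. For general linear bandits, Ash et al. (2022) avoid this by redrawing the perturbations of all past data. The analysis of ensemble sampling by Janz et al. (2026) uses more than $d$ members.

The same difficulty is well known in sketching. Linear sketches can be broken by adaptive inputs (Hardt and Woodruff, 2013). Differential privacy protects them against $T$ queries at an overhead of about $\sqrt T$ (Hassidim et al., 2020; Cherapanamjeri et al., 2023); see Cohen and Stemmer (2026) for attacks at this quadratic barrier. A linear learner may need $d$ labels, so this overhead is at least $\sqrt d$ even if only queried trials are charged.

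We show that the overhead is governed by how often the *same direction* is queried. If the unit vectors $\hat a_1,\dots,\hat a_T$ are the directions that get a positive answer, it suffices to pay for the square root of
$$\Big\|\sum_s\hat a_s\hat a_s^\top\Big\|,$$
whereas the privacy argument pays for the square root of the trace of this matrix. Up to logarithms, a sketch with $k$ rows can thus serve $dk^2$ well-spread adaptive queries rather than $k^2$.

The closest earlier result that we know is due to Cohen, Singhal and Stemmer (2025). For cardinality sketches, they replace the number of queries by the number of queries in which any one element takes part. Their argument accounts for the privacy of each element separately. In our setting every query may involve every entry of the sketch, and we study the posterior distribution of the sketch directly.

The bound suits on-line learning because each update uses up uncertainty in the direction that caused it. For the Widrow-Hoff update, this bounds the load independently of the dimension and of the length of the stream. We obtain a selective sampling Perceptron for arbitrary labels and adaptive sources whose labels, memory and time per trial are all $d\cdot\mathrm{polylog}(nd)$, when the norm bound, accuracy and confidence are fixed. Its mistake bound has a small square loss term that the Perceptron bound lacks, and we explain why some such term is needed.

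Section 2 analyzes the randomized rule. Section 3 applies it to selective sampling. Section 4 shows how to enforce a small load on arbitrary queries, and Section 5 lists open problems.

### Notation and basic definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(z)=1/(1+e^{-z})$. We let $\mathrm{SGN}(z)=1$ if $z>0$, and $-1$ otherwise. The notation $\widetilde O$ hides factors polylogarithmic in all parameters. Memory and time are counted in real numbers and real operations. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

A *Gaussian sketch* is a $k\times d$ matrix $G$ of independent standard normal entries, drawn once and kept hidden. A *source* chooses each input as a function of all earlier answers and of its own random bits. These bits are independent of $G$ and of the randomness used to answer. The source is computationally unbounded.

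## 2. Randomized Query Rules and Their Analysis

We first analyze a rule with a single threshold, and then use it to estimate norms.

### 2.1 A Single Threshold

In trial $t=1,\dots,n$ the source chooses $a_t\in\mathbb R^d$ with $\|a_t\|\le2$. It receives a Bernoulli variable $Z_t$ of parameter
$$q_t=\sigma\big(\beta(R_t-1)\big),\qquad\text{where } R_t=\|Ga_t\|^2/k .$$

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\beta,r\ge1$ and $\Lambda=\ln(ndk/\delta)$, and suppose that*
$$k\ge C\left(\frac{\beta\,(\sqrt{r\Lambda}+\Lambda)}{\varepsilon}+\frac{\Lambda}{\varepsilon^2}\right).$$
*Then, for every source, with probability at least $1-\delta$,*
$$\big|R_t-\|a_t\|^2\big|\le\varepsilon\|a_t\|^2\quad\text{for all }t\le n\text{ such that }\Big\|\sum_{s<t}Z_sa_sa_s^\top\Big\|\le r .$$

The number of trials and the dimension enter only through logarithms. Trials with $Z_s=0$ are not charged, although they also reveal information about $G$.

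The proof uses two lemmas. Fix $t$, let $\mathcal E$ be the event $\|\sum_{s<t}Z_sa_sa_s^\top\|\le r$, and define
$$W=\sum_{s<t}(Z_s-q_s)\,a_sa_s^\top .$$

**Lemma 2** *For $\ell\ge1$ and $\omega=4\sqrt{r\ell}+4\ell$, we have $\mathbb P(\mathcal E,\ \|W\|>\omega)\le2de^{-\ell}$.*

**Proof** We use the following consequence of Lieb's theorem (Tropp, 2011). If $X_s$ are adapted and $D_s$ are predictable symmetric $d\times d$ matrices with $\ln\mathbb E_{s-1}e^{X_s}\preceq D_s$, then $\mathbb E\operatorname{tr}\exp\sum_s(X_s-D_s)\le d$.

Condition on $G$ and on the bits of the source. Put $Y_s=a_sa_s^\top/4\preceq I$, $A=\sum_{s<t}Z_sY_s$ and $\bar A=\sum_{s<t}q_sY_s$. For every real $\lambda$,
$$\ln\mathbb E_{s-1}e^{\lambda Z_sY_s}=\ln\big(I+q_s(e^{\lambda Y_s}-I)\big)\preceq(e^\lambda-1)\,q_sY_s .$$
By Markov's inequality, $\lambda A-(e^\lambda-1)\bar A\preceq\ell I$ except with probability $de^{-\ell}$.

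Apply this with $\lambda=\pm c$, where $c=2\sqrt{\ell/r}$. Since $1-c\le c/(e^c-1)\le1$ and $c/(1-e^{-c})\le1+c$, we obtain
$$A-\bar A\preceq cA+(\ell/c)I,\qquad \bar A-A\preceq cA+(\ell/c+\ell)I .$$
On $\mathcal E$ we have $\|A\|\le r/4$. Hence $\|W\|=4\|A-\bar A\|\le\omega$. ■

The second lemma gives conditions under which a density on matrices is still a good sketch. For a unit vector $v$, let $\nabla_v$ and $\Delta_v$ denote the gradient and the Laplacian along the $k$ orthonormal directions $e_1v^\top,\dots,e_kv^\top$.

**Lemma 3** *Let $\mu=e^{-V}$ be a smooth, even probability density on $\mathbb R^{k\times d}$, bounded by a multiple of the standard Gaussian density. Assume that $\nabla V$ grows at most linearly and $\nabla^2V$ at most polynomially. Let $v$ be a unit vector, $0<\alpha\le1/10$ and $0<p\le1/2$. Suppose that a function $b\ge0$ satisfies, for all matrices $G$ and $D$,*
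$$V(G+D)-V(G)-\langle\nabla V(G),D\rangle\ge\tfrac12\big(1-\alpha-b(G)\big)\|D\|_F^2, \tag{1}$$
$$\Delta_vV(G)\le k\big(1+\alpha+b(G)\big). \tag{2}$$
*Suppose also that $\mathbb E_\mu b^2\le B^2$ and $\mathbb E_\mu\|G\|_F^4\le F^2$, where $F\ge1$ and $2BF^3\le\alpha^2\sqrt p$. If $k\ge3\alpha^{-2}\ln(1/p)$, then*
$$\mu\Big(\big|\|Gv\|^2/k-1\big|>6\alpha\Big)\le2p .$$

**Proof** We derive a transport inequality, use it to bound the second moment of $g=Gv$ from above, bound that moment from below, and finally prove concentration.

*Transport.* Let $\nu\le\mu/p$ be a probability density. Let $(X,Y)$ be the optimal coupling of $\mu$ and $\nu$ for the quadratic cost, and let $\mu_s$ be the density of $X_s=X+s(Y-X)$. McCann (1997) proved that $\int\mu_s\ln\mu_s$ is convex in $s\in[0,1]$. Therefore
$$0\le\mathrm{KL}(\mu_s,\mu)\le s\,\mathrm{KL}(\nu,\mu)+\mathbb E\big[V(X_s)-(1-s)V(X)-sV(Y)\big].$$
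Divide by $s$ and let $s\to0$. Dominated convergence gives
$$\mathbb E\big[V(Y)-V(X)-\langle\nabla V(X),Y-X\rangle\big]\le\mathrm{KL}(\nu,\mu).$$
This inequality is known (Cordero-Erausquin, 2017), and it does not need $V$ to be convex.

By the Cauchy-Schwarz and Minkowski inequalities, $\mathbb E[b(X)\|Y-X\|_F^2]\le4BF/\sqrt p$. So (1) yields
$$\frac{1-\alpha}2\,\mathbb E\|Y-X\|_F^2\le\mathrm{KL}(\nu,\mu)+\frac{\alpha^2}{F^2}. \tag{3}$$

*Upper bound on the second moment.* Let $f$ be a coordinate of $g$, and let $s>0$. Since $\mu$ is even, $\nu=(1+\tanh(sf))\mu$ is a probability density, and $\nu\le\mu/p$. Put $m=\mathbb E_\nu f$. From $1+\tanh z=e^z/\cosh z$ and symmetry,
$$\mathrm{KL}(\nu,\mu)=sm-\mathbb E_\mu\ln\cosh(sf).$$
The function $f$ is 1-Lipschitz and $\mathbb E_\mu f=0$, so $m^2\le\mathbb E\|Y-X\|_F^2$. Substituting in (3) and maximizing over $m$ gives
$$\mathbb E_\mu\ln\cosh(sf)\le\frac{s^2}{2(1-\alpha)}+\frac{\alpha^2}{F^2}.$$
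Now use $\ln\cosh z\ge z^2/2-z^4/12$ and take $s^2=2\alpha/F^2$. We get $\mathbb E_\mu f^2\le1/(1-\alpha)+\alpha+\alpha/3\le1+3\alpha$. Thus $\mathbb E_\mu\|g\|^2\le(1+3\alpha)k$.

*Lower bound on the second moment.* This is the Cramér-Rao argument. Integration by parts, (2) and $B\le\alpha$ give
$$\mathbb E_\mu\langle g,\nabla_vV\rangle=k,\qquad\mathbb E_\mu\|\nabla_vV\|^2=\mathbb E_\mu\Delta_vV\le(1+2\alpha)k .$$
By the Cauchy-Schwarz inequality, $\mathbb E_\mu\|g\|^2\ge k/(1+2\alpha)$.

*Concentration.* We follow Marton (1996). Let $\nu$ be $\mu$ conditioned on an event of probability at least $p$. Then $\mathrm{KL}(\nu,\mu)\le\ln(1/p)$, and (3) implies
$$\Big|\sqrt{\mathbb E_\nu\|g\|^2}-\sqrt{\mathbb E_\mu\|g\|^2}\Big|\le\sqrt{3\ln(1/p)}\le\alpha\sqrt k .$$
The two moment bounds place $\sqrt{\mathbb E_\mu\|g\|^2/k}$ in $[1-\alpha,\,1+3\alpha/2]$. Hence each of the events $\|g\|<(1-2\alpha)\sqrt k$ and $\|g\|>(1+5\alpha/2)\sqrt k$ has probability less than $p$. Squaring gives the claim. ■

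**Proof of Theorem 1.** We show that, for most histories, the posterior of $G$ satisfies Lemma 3. Positive and negative answers bend the posterior in opposite directions, and the net effect is measured by $W$. This cancellation produces $\sqrt r$ rather than $r$.

Condition on the bits of the source, and fix $t$ and a history $z\in\{0,1\}^{t-1}$. The history determines $a_1,\dots,a_t$ and whether $\mathcal E$ holds. Assume that it holds and that $a_t\ne0$, and put $v=a_t/\|a_t\|$. The posterior density of $G$ is $e^{-V}$, where
$$V(G)=\tfrac12\|G\|_F^2+\sum_{s<t}\phi_s(R_s)+\text{const},\qquad\phi_s(R)=\ln\big(1+e^{\beta(R-1)}\big)-z_s\beta(R-1).$$
This density is even and meets the regularity conditions of Lemma 3. We have $\phi_s'(R_s)=\beta(q_s-z_s)$ and $\phi_s''(R_s)=\beta^2q_s(1-q_s)$.

Each $\phi_s$ is convex, and $R_s(G+D)-R_s(G)=\langle\nabla R_s(G),D\rangle+\|Da_s\|^2/k$. Hence, with $W$ evaluated at $G$,
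$$V(G+D)-V(G)-\langle\nabla V(G),D\rangle\ge\tfrac12\|D\|_F^2-\frac\beta k\operatorname{tr}(DWD^\top)\ge\frac12\Big(1-\frac{2\beta\|W\|}k\Big)\|D\|_F^2. \tag{4}$$

Next put $c_s=v^\top a_s$. Then $\Delta_vR_s=2c_s^2$ and $\|\nabla_vR_s\|^2=4c_s^2R_s/k$, so
$$\frac{\Delta_vV}k=1-\frac{2\beta}k\,v^\top Wv+\frac{4\beta^2}{k^2}\sum_{s<t}q_s(1-q_s)R_sc_s^2 .$$
We have $(1-q_s)R_s\le1$. This is clear if $R_s\le1$, and if $R_s=1+x$ with $x>0$ the product is at most $1/2+xe^{-x}$. Also $\sum_sq_sc_s^2\le r+\|W\|$ on $\mathcal E$. For $k\ge4\beta$ it follows that
$$\frac{\Delta_vV}k\le1+\frac{4\beta^2r}{k^2}+\frac{4\beta\|W\|}k. \tag{5}$$

Now set
$$\alpha=\frac\varepsilon{10},\qquad p=\frac\delta{4n},\qquad F=\frac{2kd}{\sqrt p},\qquad B^2=\frac{32n^2de^{-\ell}}p .$$
Since $k\ge\alpha^{-2}$, taking $\ell$ to be a large absolute multiple of $\Lambda$ ensures $2BF^3\le\alpha^2\sqrt p$. Let $\omega$ be as in Lemma 2. For $C$ large enough, the hypothesis on $k$ gives
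$$k\ge4\beta,\qquad k\ge3\alpha^{-2}\ln(1/p),\qquad\frac{4\beta^2r}{k^2}+\frac{4\beta\omega}k\le\alpha .$$
As $\|W\|\le4n$ always, (4) and (5) imply (1) and (2) with $b=4n\,\mathbb I\{\|W\|>\omega\}$.

It remains to check the two moment conditions. By Lemma 2 and Markov's inequality, the histories in $\mathcal E$ with $\mathbb E[b^2\mid z]>B^2$ have total probability at most $p$. Since $\mathbb E\|G\|_F^4\le3(kd)^2$, the same holds for the histories with $\mathbb E[\|G\|_F^4\mid z]>F^2$. Lemma 3 applies to every other history in $\mathcal E$. The conclusion therefore fails in trial $t$ with probability at most $4p=\delta/n$. A union bound over $t$ completes the proof. ■

### 2.2 Norm Estimation

Figure 1 estimates a norm by lowering the threshold until the first positive outcome. It answers $0$ if it passes a floor $\theta^2$.

> **Randomized norm estimator.**
>
> **Parameters:** $n,\varepsilon,\delta$ and $\theta\in(0,1]$.
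>
> **Initialization:** $\kappa=\varepsilon/3$; $\tau_i=e^{-i\kappa}$; $m=\min\{i\ge0:\tau_i\le\theta^2\}$; $\beta=(2/\kappa)\ln\big(2n(m+1)/\delta\big)$.
>
> On input $Ga$, where $\|a\|\le1$:
>
> (1) set $R=\|Ga\|^2/k$;
>
> (2) for $i=0,\dots,m$, draw a Bernoulli variable of parameter $\sigma(\beta(R/\tau_i-1))$, and if it equals 1, answer $N=\tau_i$ and stop;
>
> (3) if all draws equal 0, answer $N=0$.

Figure 1: Norm estimation through a randomized threshold rule.

We call an answer $N$ to $a$ *correct* in either of two cases:

- $N=0$ and $\|a\|^2\le e^\varepsilon\theta^2$;
- $N>0$, $\ \|a\|^2\ge e^{-\varepsilon}\theta^2$, and $e^{-\varepsilon}\le N/\|a\|^2\le e^\varepsilon$.

The *load* before trial $t$ is $\big\|\sum_s a_sa_s^\top/\|a_s\|^2\big\|$, where the sum ranges over the $s<t$ with $N_s>0$ and $a_s\ne0$.

**Theorem 4** *For every $r\ge1$ there is $k=\widetilde O(\sqrt r/\varepsilon^2)$ such that the following holds. For every source submitting at most $n$ vectors of norm at most 1 to the estimator of Figure 1, with probability at least $1-\delta$, every answer given while the load is at most $r$ is correct.*

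**Proof** Regard each draw as a trial of Section 2.1 with vector $a/\sqrt{\tau_i}$. Should such a vector have norm above 2, the source for Theorem 1 submits zeros from then on. Apply Theorem 1 with $n(m+1)$ trials, accuracy $\kappa/2$, bound $3r$ and confidence $\delta/2$.

A draw with $|R/\tau_i-1|\ge\kappa/2$ takes its less likely value with probability at most $e^{-\beta\kappa/2}$. Except with probability $\delta/2$, this never happens.

On these two events we argue by induction over the draws, as long as the load is at most $r$. Suppose that all vectors so far, including the current one, have squared norm at most $e^\varepsilon<3$. Then Theorem 1 applies to the current draw. Outcome 1 implies $\|a\|^2\ge e^{-2\kappa}\tau_i$. Outcome 0 implies $\|a\|^2\le e^{2\kappa}\tau_i=e^\varepsilon\tau_{i+1}$. Together with $\|a\|^2\le\tau_0$ for each new input, this continues the induction. The same inequalities and $e^{-\kappa}\theta^2\le\tau_m\le\theta^2$ show that the answer is correct. ■

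## 3. Selective Sampling Perceptron with a Label Bound

In trial $t$ the source chooses $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, and a label $y_t\in\{-1,+1\}$. The learner sees $x_t$, predicts, and may query $y_t$. Mistakes count whether or not the label is queried. For $u\in\mathbb R^d$, define
$$L(u)=\sum_{t=1}^n\big(1-y_tu^\top x_t\big)_+,\qquad S(u)=\sum_{t=1}^n\big(y_t-u^\top x_t/2\big)^2 .$$
Each term of $L(u)$ is at most the corresponding term of $S(u)$.

The algorithm is given in Figure 2. It has one level for each guess of $S(u)$. Level $j$ inspects a fraction $2^{-j}$ of the stream and trains a Perceptron on it. It labels most inspected instances itself, using a Widrow-Hoff regressor, and a sketch tells it when the regressor cannot be trusted. The levels are merged by label efficient prediction with two experts, in the spirit of Cesa-Bianchi et al. (2005).

> **Selective sampling Perceptron with sketched confidence.**
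>
> **Parameters:** $n\ge2$, $U\ge1$, $\varepsilon$, $\delta$.
>
> **Constants:** $J=\lceil\log_2n\rceil$, $\ \ell=\ln(15(J+1)/\delta)$, $\ \kappa=\varepsilon/120$, $\ H=\lceil3U^2\ell/\kappa^2\rceil$, $\ B_j=2^jH$, $\ \eta=1/(512H)$, $\ \theta=1/(16U)$, $\ r=3/(\eta\theta^2)$.
>
> **Initialization:** for $j=0,\dots,J$, set $w_j=v_j=0$, $\pi_j=1/2$ and $\Gamma_j=G_j^\top$. The $G_j$ are independent sketches for the estimator of Figure 1, with accuracy 1, floor $\theta$, confidence $e^{-\ell}$ and load $r$.
>
> For each trial $t$:
>
> (1) observe $x_t$, set $p_j=\mathrm{SGN}(w_j^\top x_t)$ for all $j$, and set $s_J=p_J$;
>
> (2) for $j=J-1,\dots,0$, call the trial *contested at level $j$* if $p_j\ne s_{j+1}$ and fewer than $5B_j$ earlier trials were contested at that level. If it is, set $s_j=p_j$ with probability $\pi_j$. In all other cases set $s_j=s_{j+1}$;
>
> (3) predict $s_0$;
>
> (4) each level $j$, independently with probability $2^{-j}$, *inspects* the trial:
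>
> - (a) obtain $N$ from the estimator on input $\Gamma_j^\top x_t$;
> - (b) if $N>0$, query $y_t$, set $\tilde y=y_t$, and update $v_j\leftarrow v_j+\eta(y_t-v_j^\top x_t)x_t$ and $\Gamma_j\leftarrow\Gamma_j-\eta x_tx_t^\top\Gamma_j$;
> - (c) else, if $|v_j^\top x_t|<5/8$ and the level has made fewer than $32H$ queries in this step, query $y_t$ and set $\tilde y=y_t$;
> - (d) else set $\tilde y=\mathrm{SGN}(v_j^\top x_t)$;
> - (e) if $p_j\ne\tilde y$, update $w_j\leftarrow w_j+\tilde yx_t$;
> - (f) if the trial is contested at level $j$, query $y_t$ and replace $\pi_j$ by the point of $[0,1]$ nearest to $\pi_j+\kappa p_jy_t$.

Figure 2: A selective sampling Perceptron for adaptive sources.

**Theorem 5** *Run the algorithm of Figure 2 for $n$ trials against any source with $\|x_t\|\le1$. The source may see the whole past of the algorithm, except for the matrices $G_j,\Gamma_j$ and the internal computations of the estimators. Fix in advance any $u$ with $\|u\|\le U$. With probability at least $1-\delta$, the number $M$ of mistakes and the number $Q$ of queried labels satisfy*
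$$M\le L(u)+\varepsilon S(u)+O\Big(\frac{U^2\ell}\varepsilon\Big),\qquad Q=O\Big(\frac{dU^4\ell\log n}{\varepsilon^2}\Big).$$
*The memory and the time per trial are $\widetilde O(dU^2/\varepsilon)$.*

The label bound holds however badly linear functions fit the data. The mistake bound has coefficient 1 on the hinge loss. It also implies $M\le(1+\varepsilon)S(u)+O(U^2\ell/\varepsilon)$, which has the form of the bound for the fully supervised Widrow-Hoff algorithm (Cesa-Bianchi et al., 1996). Paying for the number of positive answers, rather than for their load, would multiply the memory bound by $\sqrt d$.

The term $\varepsilon S(u)$ cannot simply be dropped, by a version of an example of Dasgupta (2004). For $m\le e^{cd}$, with $c$ a small constant, take unit vectors $b_1,\dots,b_m\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Present each $(1,b_i)/\sqrt2$ for $n/m$ consecutive trials. Give one random block a random common label, and label all others $-1$. If block $i$ is positive, $u=\sqrt2(-3,4b_i)$ has zero hinge loss, and otherwise $u=(-\sqrt2,0)$ does. A learner making at most $m/2$ queries misses the chosen block with probability at least $1/2$. It therefore makes at least $n/(4m)$ mistakes in expectation.

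**Proof of Theorem 5.** We first show that the sketches stay accurate. We then bound the mistakes of each level whose guess is large enough, and finally merge the levels.

*The sketches.* Fix a level and drop its index. Let $P$ be the product of the matrices $I-\eta x_sx_s^\top$ over the past executions of step (b), with the latest on the left. Then $\Gamma=PG^\top$. The input to the estimator is thus $Ga_t$, where $a_t=P^\top x_t$ and $\|a_t\|\le1$.

Everything else in the interaction, including the other levels, depends on $G$ only through the answers $N$. It is therefore a source in the sense of Theorem 4.

An execution of step (b) decreases $P^\top P$ by $(2\eta-\eta^2\|x_t\|^2)a_ta_t^\top\succeq\eta a_ta_t^\top$. Summing over these executions gives
$$\eta\sum_{s:N_s>0}a_sa_s^\top\preceq I. \tag{6}$$
If all past answers are correct, each vector in this sum has $\|a_s\|^2\ge\theta^2/3$, so the load is at most $r$. By Theorem 4 and induction, all answers of the level are correct, except with probability $e^{-\ell}$. Taking traces in (6) then shows that step (b) is executed at most $rd$ times. Since $k=\widetilde O(\sqrt r)=\widetilde O(U^2/\varepsilon)$, the claims on memory and time follow.

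*A sampling inequality.* Let $I_t$ be conditionally Bernoulli of parameter $\rho_t$, where $\rho_t$ and $c_t\in[0,3U^2]$ are determined before $I_t$ is drawn. Take $\lambda=\pm\kappa/(3U^2)$. Since $e^z\le1+z+z^2$ on $[-1,1]$, the process $\exp\sum_t\big(\lambda(I_t-\rho_t)c_t-\lambda^2\rho_tc_t^2\big)$ is a supermartingale. So, except with probability $2e^{-\ell}$,
$$\Big|\sum_tI_tc_t-\sum_t\rho_tc_t\Big|\le\kappa\sum_t\rho_tc_t+\kappa H. \tag{7}$$
We apply (7) to at most seven sequences per level. Including the sketches, the total failure probability is at most $15(J+1)e^{-\ell}=\delta$. From now on we assume that no failure occurs.

*One level.* Write $L=L(u)$ and $S=S(u)$. Call level $j$ *valid* if $S\le B_j$. Level $J$ is valid, because $S\le3nU^2$. Let $m_j$ be the number of trials with $p_j\ne y_t$. We claim that
$$m_j\le L+7\kappa B_j\qquad\text{for every valid }j. \tag{8}$$

Put $\rho=2^{-j}$, and let $S',L',M'$ be the parts of $S,L,m_j$ that come from trials inspected by level $j$. Since $\rho L\le\rho S\le H$, three applications of (7) give
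$$S'\le2H,\qquad L'\le\rho L+2\kappa H,\qquad M'\ge(1-\kappa)\rho m_j-\kappa H. \tag{9}$$

Let $\xi_t=y_t-u^\top x_t/2$, and write $v_j-u/2=-Pu/2+e$. The vector $e$ starts at zero, and step (b) adds $\eta\zeta x_t$ to it, where $\zeta=\xi_t-e^\top x_t$. This increases $\|e\|^2$ by at most $2\eta\zeta(\xi_t-\zeta)+\eta\zeta^2\le\eta\xi_t^2$. Hence $\|e\|^2\le\eta S'\le1/256$ at all times. When $N=0$ we have $\|a_t\|\le2\theta$, and so
$$\big|v_j^\top x_t-u^\top x_t/2\big|\le\tfrac12\|u\|\,\|a_t\|+\|e\|\le\tfrac18. \tag{10}$$

If $N=0$ and $|v_j^\top x_t|<5/8$, then (10) gives $\xi_t^2>1/16$. There are fewer than $32H$ such inspected trials, so step (c) handles all of them. Step (d) is therefore reached only when $|v_j^\top x_t|\ge5/8$, and then (10) gives $\tilde y\,u^\top x_t\ge1$. On such a trial, $u$ has zero hinge loss for the label $\tilde y$. If $\tilde y\ne y_t$, its true hinge loss is at least 2.

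Let $\tilde L$ be the hinge loss of $u$ for the labels $\tilde y$, and let $D$ count the inspected trials with $\tilde y\ne y_t$. We have shown that $\tilde L+D\le L'$. If the Perceptron makes $K$ updates, the classical argument gives $K-\tilde L\le u^\top w_j\le U\sqrt K$. Hence $K\le\tilde L+U\sqrt{\tilde L}+U^2$. Using $L'\le S'\le2H$,
$$M'\le K+D\le L'+U\sqrt{2H}+U^2\le L'+2\kappa H .$$
With (9), this gives $(1-\kappa)\rho m_j\le\rho L+5\kappa H$. Since $\rho L\le H$, inequality (8) follows.

*Merging the levels.* Fix any $j<J$, and consider its at most $5B_j$ contested trials. On each of them exactly one of $p_j$ and $s_{j+1}$ is wrong. The conditional probability $f_t$ that $s_j$ is wrong is linear in $\pi_j$, with slope $-p_jy_t$.

Apply (7), with the inspection variables of level $j$, to $f_t$ and to the mistake indicators of $p_j$ and $s_{j+1}$ on contested trials. Each inspected sum is within $6\kappa H$ of $2^{-j}$ times the full sum. In particular, step (f) makes at most $6H$ queries. This proves the label bound
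$$Q\le(J+1)(rd+38H).$$

Step (f) is projected gradient descent on $[0,1]$ with step $\kappa$ and unit gradients. Over $T$ updates its regret is at most $1/(2\kappa)+\kappa T/2$ (Zinkevich, 2003), which here is at most $4\kappa H$. So $\sum_tf_t$ exceeds the number of contested mistakes of either $p_j$ or $s_{j+1}$ by at most $16\kappa B_j$. A last application of (7), with $\rho_t=f_t$ and $c_t=1$ on contested trials, shows that $s_j$ makes at most $\sum_tf_t+6\kappa B_j$ contested mistakes.

Let $m_j'$ be the total number of mistakes of $s_j$. We have proved
$$m_j'\le m_{j+1}'+22\kappa B_j. \tag{11}$$
If $p_j$ and $s_{j+1}$ disagree at most $5B_j$ times, we have also proved $m_j'\le m_j+22\kappa B_j$.

We now show by downward induction that $m_j'\le L+29\kappa B_j$ for every valid $j$. For $j=J$ this follows from (8). If $j<J$ is valid, so is $j+1$, and the number of disagreements is at most
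$$m_j+m_{j+1}'\le2L+65\kappa B_j\le5B_j .$$
Thus $m_j'\le m_j+22\kappa B_j$, and (8) completes the step.

Let $i$ be the lowest valid level, so that $B_i\le2S+H$. Summing (11) over $j<i$ gives
$$M=m_0'\le L+51\kappa B_i\le L+\varepsilon S+51\kappa H .$$
Since $\kappa H=O(U^2\ell/\varepsilon)$, the proof is complete. ■

## 4. Arbitrary Query Sequences

In Section 3 the learning rule kept the load small. We now show that a small load can also be enforced.

Let $A$ be a matrix that we can access only through products $Ax$ and $A^\top y$. A source that knows $A$ asks adaptively for $\|Ax_1\|^2,\dots,\|Ax_n\|^2$. For example, if the rows of $A$ are labelled examples, these values can be the square losses of adaptively chosen linear predictors.

**Theorem 6** *Assume that $\|Ax_t\|\le1$ for all $t$, and that products with $A$ and $A^\top$ may be computed between queries. For every $\theta\in(0,1]$ there is an algorithm that, for every source and with probability at least $1-\delta$, uses*
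$$\widetilde O\big(n^{1/3}\varepsilon^{-4/3}+\varepsilon^{-2}\big)$$
*products and gives, for every $t\le n$, an answer between $e^{-\varepsilon}\|Ax_t\|^2-\theta^2$ and $e^\varepsilon\|Ax_t\|^2$.*

The method based on differential privacy uses $\widetilde O(\sqrt n/\varepsilon^2)$ products, all computed in advance (Cherapanamjeri et al., 2023). Later access to $A$ does not help that method by itself: redrawing its sketch $s$ times costs about $\sqrt{sn}/\varepsilon^2$ products.

**Proof of Theorem 6.** We treat heavily queried directions exactly and sketch the rest. A similar split is used for trace estimation by Meyer et al. (2021).

*Answering a query.* Draw a sketch $G$ on the output space of $A$, and compute $GA$ with $k$ products. Maintain an initially empty list of orthonormal vectors $h_i$, together with the vectors $A^\top h_i$. Let $\Pi$ be the projection onto their orthogonal complement. Given $x_t$, put $a_t=\Pi Ax_t$. The vector
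$$Ga_t=GAx_t-\sum_i(h_i^\top Ax_t)\,Gh_i$$
can be computed without new products. Obtain $N_t$ from Figure 1, and answer $N_t+\sum_i(h_i^\top Ax_t)^2$. If $N_t$ is correct, this answer has the stated accuracy.

*Extending the list.* Let $c_t=a_t/\sqrt{N_t}$ if $N_t>0$, and $c_t=0$ otherwise. Let $C$ be the matrix with columns $c_1,\dots,c_t$. The ranges of the successive projections decrease, so each nonzero column of $\Pi C$ has the form $\Pi Ax_s/\sqrt{N_s}$. Multiplying a vector by $\Pi CC^\top\Pi$ therefore takes two products.

Split the queries into blocks of length $T=\lceil(n\varepsilon^2)^{2/3}\rceil$. After each block, run the power method from a fresh random vector. With logarithmically many products, and except with probability $\delta/(8n)$, it finds a unit vector $h$ in the range of $\Pi$ with $\|C^\top h\|^2\ge\|\Pi C\|^2/2$ (Kuczyński and Woźniakowski, 1992). If $\|C^\top h\|^2\ge T$, append $h$ to the list and repeat. Otherwise, or if $\Pi C=0$, start the next block.

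While all answers are correct, each nonzero $c_s$ has squared norm in $[1/3,3]$. A query adds at most 3 to $\|\Pi C\|_F^2$, and an appended vector removes at least $T$. Hence at most $3n/T$ vectors are appended. There are at most $3n/T+\lceil n/T\rceil\le4n$ runs of the power method, and we assume that they all succeed.

*Bounding the load.* Suppose that all answers so far are correct. Write $C=[C_1,\dots,C_m]$ by blocks, the last possibly incomplete, and let $\Pi_i$ be the projection used in block $i$. The stopping rule gives $\|\Pi_i[C_1,\dots,C_{i-1}]\|^2\le2T$, and $\|C_i\|^2\le3T$. Thus
$$\big\|\Pi_i[C_1,\dots,C_i]\big\|\le\sqrt{5T}\qquad\text{for all }i. \tag{12}$$

Put $E_i=\Pi_i-\Pi_{i+1}$, with $\Pi_{m+1}=0$. These are mutually orthogonal projections that sum to the identity, and $E_iC_j=0$ for $i<j$. So $C$ is block lower triangular, and (12) bounds each of its lower left corners.

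We use the halving argument familiar from triangular truncation (Kwapień and Pełczyński, 1970). Split the block indices into two halves. The off-diagonal rectangle lies in a corner, so its norm is at most $\sqrt{5T}$. The two remaining triangles share no rows or columns, so together they have the larger of their two norms. Recursing down to single blocks, which also lie in corners, gives $\|C\|\le(2+\log_2n)\sqrt{5T}$.

The load is therefore at most $3\|C\|^2\le r$, where $r=15T(2+\log_2n)^2$. Apply Theorem 4 with this $r$ and confidence $\delta/2$, counting the power method as part of the source. By induction, all answers are correct. The number of products is $\widetilde O(\sqrt T/\varepsilon^2+n/T)$, which is the stated bound. ■

## 5. Conclusions and Open Problems

A Gaussian sketch read through a randomized threshold stays accurate until some single direction has received many positive answers. The Widrow-Hoff update limits the load in every direction, by (6). This gives a label bound for arbitrary labels and adaptive sources without storing a correlation matrix. When the load is not small by itself, removing heavy directions lowers the cost of adaptivity from a square root to a cube root.

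Theorem 5 has limitations. It concerns a new algorithm, not the original margin rule. It needs $U$ and $n$ in advance, and its comparison vector cannot depend on the learner's randomness. Its memory bound improves on $d^2$ only when $U^2/\varepsilon$ is well below $d$. We have not optimized its constants or tested it on data.

Several questions remain. We do not know the best dependence on $U$ in Theorem 5, or whether the exponent $1/3$ in Theorem 6 is optimal. Our proof uses the Gaussian density and the symmetry $G\mapsto-G$ of the posterior. It would be interesting to extend it to sparse sketches and to committees of nonlinear learners.
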